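\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{Limits of Parameter Scheduling in the Alternating Proximal Mapping Method When the Strong Convexity Moduli Are Unknown}
\author{Claude}
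\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ouyang proved that the alternating proximal mapping method converges linearly on bilinearly coupled strongly convex-strongly concave problems in Hilbert spaces when its four parameter sequences are fitted to the moduli $\mu$ and $\nu$. For couplings of norm at most one, we determine up to a factor $2(1+\sqrt{\mu\nu})$ the asymptotic worst-case convergence exponents that one prescribed schedule can attain for all $(\mu,\nu)$ at once.

Step sizes may be arbitrary positive numbers and extrapolation parameters arbitrary nonnegative numbers. If the iterates stay bounded on every such problem, then there is a probability measure $\pi$ such that the exponent never exceeds $2\int\min\{\mu e^{s},\nu e^{-s}\}\,d\pi(s)$. Time-sharing among constant step sizes attains this integral divided by $1+\sqrt{\mu\nu}$. In particular, for $\mu,\nu\in[\delta,1]$ and $\delta\to0$, the best fraction of the exponent $\sqrt{\mu\nu}$ that a prescribed schedule can guarantee lies between $(2-o(1))/\log(1/\delta)$ and $(4+o(1))/\log(1/\delta)$. Under the same boundedness assumption, we prove the corresponding bound for function values at convex combinations of the iterates.
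\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C25, 90C60; Secondary 47J25, 90C47.

\noindent{\bfseries Keywords:} Saddle-Point Problems, Proximity Mapping, Step-Size Schedules, Linear Convergence, Lower Bounds
}

\section{Introduction}

Let $\cH_1$ and $\cH_2$ be real Hilbert spaces. We write $z=(x,y)$ for a point of $\cH_1\times\cH_2$, with $\norm{z}^2=\norm{x}^2+\norm{y}^2$. Our problem data satisfy the following assumption.

\begin{assumption}\label{ass}
Let $\mu,\nu\in\R_{++}$.
\begin{itemize}
\item The functions $g:\cH_1\to\R\cup\{+\infty\}$ and $h:\cH_2\to\R\cup\{+\infty\}$ are proper and lower semicontinuous, and both $g-\frac{\mu}{2}\norm{\cdot}^2$ and $h-\frac{\nu}{2}\norm{\cdot}^2$ are convex.
\item The linear operator $K:\cH_1\to\cH_2$ satisfies $\norm{K}\le1$.
\end{itemize}
\end{assumption}

We consider the problem
\begin{equation}\label{eq:problem}
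\min_{x\in\cH_1}\max_{y\in\cH_2}\ f(x,y):=\innp{Kx,y}+g(x)-h(y).
\end{equation}
A known bound $\norm{K}\le L$ is reduced to Assumption~\ref{ass} by dividing $f$ by $L$. The operator
\begin{equation}\label{eq:operator}
(x,y)\mapsto(\partial g(x)+K^*y)\times(\partial h(y)-Kx)
\end{equation}
is maximally monotone and strongly monotone. It therefore has exactly one zero \cite{BC}, the saddle-point $z^*=(x^*,y^*)$. An \emph{instance} consists of the spaces, the data $g,h,K$, and a starting point $z^0$. The instances satisfying Assumption~\ref{ass} form the class $\cP(\mu,\nu)$.

The alternating proximal mapping method, recalled in \eqref{eq:method}, has step sizes $\tau_k,\sigma_k\in\R_{++}$ and extrapolation parameters $\alpha_k,\beta_k\in\R_+$. A \emph{schedule} is a choice of these four sequences, made before the instance is seen. Ouyang \cite{Oy} gave conditions on the schedule, in terms of $\mu$ and $\nu$, for linear convergence of the iterates $z^k$ and of the function values at weighted averages. We ask how much can be gained by letting the four sequences vary freely, and whether this freedom can replace knowledge of the moduli.

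The \emph{exponent} of a schedule on $\cP(\mu,\nu)$ is
\[
R(\mu,\nu):=\inf_{\cP(\mu,\nu)}\ \liminf_{n\to\infty}\ -\frac1n\log\norm{z^n-z^*}.
\]
A schedule is \emph{$\delta$-stable} if its iterates are bounded on each instance of $\cP(\delta,\delta)$, and \emph{stable} if it is $\delta$-stable for all $\delta>0$. Every schedule that converges for all positive moduli is stable. For a Borel measure $\pi$ on $\R$, put
\[
M_\pi(\mu,\nu):=\int_\R\min\{\mu e^{s},\nu e^{-s}\}\,d\pi(s).
\]
To first order, the integrand is the exponent of the constant steps $\tau=e^s$, $\sigma=e^{-s}$ with $\alpha=1$, $\beta=0$. Its maximum over $s$ is $\sqrt{\mu\nu}$.

Our main results are as follows.
\begin{enumerate}
\item For every stable schedule there is a single probability measure $\pi$ with
\[
R(\mu,\nu)\le 2M_\pi(\mu,\nu)\qquad\text{for all }\mu,\nu>0.
\]
Conversely, for every probability measure $\pi$, a stable schedule that shares its time among constant step sizes has $R\ge M_\pi/(1+\sqrt{\mu\nu})$ (Theorem~\ref{thm:main}).

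\item No schedule has an exponent of order $\sqrt{\mu\nu}$ for all $\mu,\nu\in(0,1]$. An integral test describes the necessary loss (Corollary~\ref{cor:test}). If one knows only that $\mu,\nu\in[\delta,1]$, the loss is a factor $\Theta(\log(1/\delta))$, and we locate the constant within a factor of two (Corollary~\ref{cor:range}). Step sizes that react to the iterates avoid this loss (Proposition~\ref{prop:adaptive}).

\item For a stable schedule, function values at convex combinations of the iterates have worst-case exponent at most $4M_\pi$, whatever the prescribed weights. With time-sharing, the last iterate attains $2M_\pi/(1+\sqrt{\mu\nu})$ (Theorem~\ref{thm:values}).
\end{enumerate}

The parameters need not be bounded, monotone, or slowly varying, and $\tau_k\sigma_k$ is unrestricted. On the other hand, the lower bounds concern the scheme \eqref{eq:method} only, and they use nonsmooth instances with no bound on the dimension. We do not claim that the factor $2$ is sharp.

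\subsection{Related work}

The method comes from \cite{OyCC}. For $\beta_k\equiv0$ it is the algorithm of Chambolle and Pock \cite{CP}, who obtained an exponent of order $\sqrt{\mu\nu}$ for small known moduli. The closest work is \cite{Oy}. Its Theorems~3.1, 3.2 and 4.1 admit variable parameters, but confine $1/\tau_k$ and $1/\sigma_k$ to intervals of lengths at most $2\mu$ and $2\nu$. The proofs there bound the \emph{squared} distance by $O(\xi^k)$, where $\xi\ge1/(1+2\min\{\mu\tau,\nu\sigma\})$ for constant steps. For convex-concave problems, larger ranges of constant parameters are established in \cite{BUG,Upa}.

Zhang, Hong and Zhang \cite[Theorem~3.5]{ZHZ} showed that proximal methods with the linear-span property need $\Omega(\log(1/\varepsilon)/\sqrt{\mu\nu})$ iterations. This limits the exponent at each pair $(\mu,\nu)$ separately, and it leaves open whether one schedule can have the optimal order everywhere. For stable schedules of \eqref{eq:method}, we show that $R/\sqrt{\mu\nu}$ even has a majorant that is \emph{integrable} with respect to $\log(\mu/\nu)$.

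Arjevani and Shamir \cite{AS} studied prescribed coefficients and an unknown modulus in smooth minimization, using polynomial approximation. Integral tests also occur in the theory of fast decreasing polynomials \cite{IT}. The obstruction here is different: the common scale of $\mu$ and $\nu$ need not be known at all (Lemma~\ref{lem:contraction}), and only their ratio is costly. Ma and Chen \cite{MC} also fit hard instances to a given schedule, in their case for gradient descent.

Time-sharing is a familiar idea from universal restart schemes \cite{LSZ,RdA,ACN}. Adaptive balancing of the two step sizes is studied in \cite{GLY,Fer}, and Proposition~\ref{prop:adaptive} is a simple rule in that spirit, included for contrast. Our lower bound borrows two classical ideas: chains that activate one block of coordinates at a time \cite{Nes}, and the domain-of-dependence argument of Courant, Friedrichs and Lewy \cite{CFL}.

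\subsection{Notation}

We write $\N=\{0,1,\dots\}$, $\R_+=[0,\infty)$ and $\R_{++}=(0,\infty)$. Logarithms are natural. The indicator $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere, and $\Prox_g(x)$ is the minimizer of $g+\frac12\norm{\cdot-x}^2$. The space of square-summable sequences in a Hilbert space $X$ is $\ell^2(\N;X)$. A function $g$ is \emph{centered} if $g\ge0=g(0)$.

\subsection{Outline}

Section~\ref{sec:prelim} recalls the method and attaches a shortest-path cost $D_n$ to every schedule. Section~\ref{sec:iterates} builds two families of instances. The first shows that the error can stay above a multiple of $e^{-D_n}$. The second shows that the iterates can be unbounded if $D_n$ is large for too many ratios $\mu/\nu$. The main theorem and its corollaries follow. Section~\ref{sec:values} treats function values.

\section{Preliminaries}\label{sec:prelim}

We begin with two operations on instances and a compactness fact.

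\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item Let $r>0$. The function $g_r=r^2g(\cdot/r)$ has the same modulus as $g$, and $\Prox_{\tau g_r}(rx)=r\Prox_{\tau g}(x)$.
\item Let $g_0,g_1,\dots$ be centered, lower semicontinuous and $\mu$-strongly convex. Then $(x_p)_p\mapsto\sum_pg_p(x_p)$ has the same properties on the Hilbert direct sum, and its proximity mapping acts componentwise.
\item If $g$ and $h$ are centered, then $z^*=0$ and $f(z^*)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Change variables.

(ii): Each $g_p-\frac\mu2\norm{\cdot}^2$ is convex, lower semicontinuous and nonnegative, so the same is true of their sum. The minimization defining the proximity mapping separates.

(iii): The origin is a zero of \eqref{eq:operator}.
\end{proof}

\emph{Scaling an instance by $r$} means replacing $g,h,z^0$ by $g_r,h_r,rz^0$. This multiplies the iterates and the saddle-point by $r$, and function values by $r^2$.

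\begin{fact}\label{fact:selection}
{\rm\cite[Theorem~10.9]{Roc}}
A pointwise bounded sequence of finite concave functions on an open convex subset of $\R^d$ has a subsequence that converges pointwise to a finite concave function.
\end{fact}

For $m>0$ we also record the identities
\begin{equation}\label{eq:kernel}
M_\pi(me^{-s},me^{s})=m\int_\R e^{-|s-s'|}\,d\pi(s'),
\qquad
\int_\R M_\pi(e^{-s},e^{s})\,ds=2\pi(\R).
\end{equation}

\subsection{Alternating Proximal Mapping Method}

Starting from $z^0=(x^0,y^0)$ and $\bar x^0=x^0$, the method of \cite{OyCC,Oy} computes, for $k\in\N$,
\begin{equation}\label{eq:method}
\begin{aligned}
y^{k+1}&=\Prox_{\sigma_kh}(y^k+\sigma_kK\bar x^k),
&\bar y^{k+1}&=y^{k+1}+\beta_k(y^{k+1}-y^k),\\
x^{k+1}&=\Prox_{\tau_kg}(x^k-\tau_kK^*\bar y^{k+1}),\quad
&\bar x^{k+1}&=x^{k+1}+\alpha_k(x^{k+1}-x^k).
\end{aligned}
\end{equation}
We call the first line the \emph{dual half-step} $2k+1$ and the second line the \emph{primal half-step} $2k+2$. The vectors $K\bar x^k$ and $-K^*\bar y^{k+1}$ are the \emph{forces} in these half-steps.

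The next lemma is a variant of the estimates in \cite{CP,Oy}. It uses $\alpha=1$ and $\beta=0$, so that the extrapolation does not depend on the moduli.

\begin{lemma}\label{lem:contraction}
Let $s\in\R$, $n\ge1$ and $\omega=1+2\min\{\mu e^s,\nu e^{-s}\}$. Suppose that $p^{-1},\dots,p^n\in\cH_1$ and $q^0,\dots,q^n\in\cH_2$ satisfy, for $0\le k<n$,
\begin{align*}
\innp{e^{s}(q^k-q^{k+1})+K(2p^k-p^{k-1}),\,q^{k+1}}&\ge\nu\norm{q^{k+1}}^2,\\
\innp{e^{-s}(p^k-p^{k+1})-K^*q^{k+1},\,p^{k+1}}&\ge\mu\norm{p^{k+1}}^2.
\end{align*}
Then
\[
\norm{(p^n,q^n)}\le4e^{|s|}\omega^{-(n-1)/2}\bigl(\norm{(p^0,q^0)}+\norm{p^0-p^{-1}}\bigr).
\]
\end{lemma}

\begin{proof}
Replacing $(p^k,q^k)$ by $(e^{-s/2}p^k,e^{s/2}q^k)$ and $(\mu,\nu)$ by $(\mu e^s,\nu e^{-s})$ reduces the claim to $s=0$. Put $d^k=p^k-p^{k-1}$ and
\[
Q_k=\omega\norm{p^k}^2+\norm{q^k+Kd^k}^2+\bigl(\norm{d^k}^2-\norm{Kd^k}^2\bigr).
\]
All three summands are nonnegative. Twice the sum of the hypotheses gives
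\begin{align*}
0&\ge\omega\norm{p^{k+1}}^2-\norm{p^k}^2+\norm{d^{k+1}}^2+(\omega+1)\norm{q^{k+1}}^2
+2\innp{K(d^{k+1}-d^k)-q^k,q^{k+1}}\\
&=Q_{k+1}-\norm{p^k}^2+\omega\norm{q^{k+1}}^2-2\innp{q^k+Kd^k,q^{k+1}}\\
&\ge Q_{k+1}-\norm{p^k}^2-\omega^{-1}\norm{q^k+Kd^k}^2
\ \ge\ Q_{k+1}-\omega^{-1}Q_k.
\end{align*}
Hence $\norm{p^n}$, $\norm{p^{n-1}}$ and $\norm{q^n+Kd^n}$ are all at most $\omega^{-n/2}\sqrt{Q_0}$, and so $\norm{(p^n,q^n)}\le4\omega^{-n/2}\sqrt{Q_0}$. Finally, $\sqrt{Q_0}\le\sqrt\omega\,(\norm{(p^0,q^0)}+\norm{d^0})$.
\end{proof}

\subsection{Itineraries and Their Cost}

A large primal step removes error from $x$, and a large dual step removes error from $y$. A hard instance will keep the error in whichever variable is moving slowly. We first formalize the cost of doing so.

Fix a schedule and $n\ge1$. An \emph{itinerary} labels each half-step $j\in\{1,\dots,2n\}$ as primal or dual. The half-step is \emph{charged} if its label agrees with its type. A \emph{switch} is a pair of consecutive half-steps with different labels. Put
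\begin{equation}\label{eq:lambda}
\lambda_{2k+1}=\nu\sigma_k,\qquad\lambda_{2k+2}=\mu\tau_k,
\end{equation}
and define, for $c>0$,
\[
D_n(\mu,\nu,c):=\min_{\text{itineraries}}\Bigl(\sum_{j\text{ charged}}\lambda_j+c\cdot\#\{\text{switches}\}\Bigr).
\]
As a minimum of finitely many linear functions with nonnegative coefficients, $D_n$ is continuous, concave, nondecreasing and positively homogeneous on $\R_{++}^3$. The itinerary with no charged half-step shows that
\begin{equation}\label{eq:Dbound}
0\le D_n(\mu,\nu,c)\le2nc.
\end{equation}

Given $t,S>0$, define the \emph{comparison sequences} by $u_0=v_0=1$ and
\begin{equation}\label{eq:uv}
\begin{aligned}
u_j&=u_{j-1},\quad &v_j&=\min\{v_{j-1}+t\sigma_ku_{j-1},\,e^Su_{j-1}\}\quad&&\text{if }j=2k+1,\\
v_j&=v_{j-1},&u_j&=\min\{u_{j-1}+t\tau_kv_{j-1},\,e^Sv_{j-1}\}&&\text{if }j=2k+2.
\end{aligned}
\end{equation}
By induction, both sequences are nondecreasing and
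\begin{equation}\label{eq:ratio}
e^{-S}\le u_j/v_j\le e^S,\qquad u_j\le e^Sv_{j-1},\qquad v_j\le e^Su_{j-1}.
\end{equation}
Their growth controls the cost for all ratios $\mu/\nu$ together.

\begin{lemma}\label{lem:coarea}
For all $m,c,t,S>0$ and $n\ge1$,
\[
\int_{-S}^SD_n(me^{-s},me^s,c)\,ds\le\Bigl(\frac mt+c\Bigr)\log(u_{2n}v_{2n}).
\]
\end{lemma}

\begin{proof}
Let $\rho_j=\log(u_j/v_j)\in[-S,S]$. For $s\in(-S,S)$, use the itinerary that labels $j$ primal if $\rho_j<s$ and dual otherwise.

A primal half-step $j=2k+2$ is charged exactly when $s>\rho_j$. If $\rho_j=S$, this never happens. Otherwise $u_j-u_{j-1}=t\tau_kv_j$, and the integrated charge is
\[
\int_{\rho_j}^Sme^{-s}\tau_k\,ds\le m\tau_k\frac{v_j}{u_j}
=\frac mt\Bigl(1-\frac{u_{j-1}}{u_j}\Bigr)\le\frac mt\log\frac{u_j}{u_{j-1}}.
\]
Symmetrically, a dual half-step contributes at most $(m/t)\log(v_j/v_{j-1})$. These bounds sum to $(m/t)\log(u_{2n}v_{2n})$. The integrated number of switches equals $\sum_{j=2}^{2n}|\rho_j-\rho_{j-1}|$, which is at most $\log(u_{2n}v_{2n})$ by monotonicity.
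\end{proof}

\subsection{Reversing the Sign of the Coupling}

The two forces in \eqref{eq:method} have opposite signs. We next show that the method can nevertheless simulate a recursion in which the two variables reinforce each other.

\begin{lemma}\label{lem:transfer}
Let the schedule be $\delta$-stable. Let $G$ and $H$ be centered, lower semicontinuous and $\delta$-strongly convex functions on a Hilbert space $X$. Let $\gamma\in(0,1)$, and let $B$ be a bounded linear operator on $X$ with $\norm{B+B^*}\le2\gamma$ and $\norm{B-B^*}\le2\gamma$. Consider
\begin{equation}\label{eq:aux}
y^{k+1}=\Prox_{\sigma_kH}(y^k+\sigma_kB\bar x^k),\qquad
x^{k+1}=\Prox_{\tau_kG}(x^k+\tau_kB\bar y^{k+1}),
\end{equation}
with extrapolation as in \eqref{eq:method}. For every starting point,
\[
\norm{(x^n,y^n)}=O\bigl(e^{2n\gamma/(1-\gamma)}\bigr).
\]
\end{lemma}

\begin{proof}
Put $\zeta=\gamma/(1-\gamma)$ and $\theta=e^{-\zeta}$. Define $K_0$ and $K_1$ by
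\[
K_0+K_1=\frac{B-B^*}{2\cosh\zeta},\qquad K_0-K_1=\frac{B+B^*}{2\sinh\zeta}.
\]
Then
\begin{equation}\label{eq:profile}
\theta^{-1}K_0+\theta K_1=B,\qquad\theta K_0^*+\theta^{-1}K_1^*=-B.
\end{equation}
On $\cH_1=\cH_2=\ell^2(\N;X)$ set
\[
(K\mathbf x)_p=K_0\mathbf x_p+K_1\mathbf x_{p+1}
=(K_0+K_1)\frac{\mathbf x_p+\mathbf x_{p+1}}2+(K_0-K_1)\frac{\mathbf x_p-\mathbf x_{p+1}}2.
\]
We have $\norm K\le\gamma+\gamma/\zeta=1$, and $(K^*\mathbf y)_p=K_0^*\mathbf y_p+K_1^*\mathbf y_{p-1}$ for $p\ge1$. With the notation of Lemma~\ref{lem:basic}(i), let
\[
g(\mathbf x)=\sum_pG_{\theta^{2p}}(\mathbf x_p),\qquad
h(\mathbf y)=\sum_pH_{\theta^{2p+1}}(\mathbf y_p),
\]
and start from $\mathbf x^0_p=\theta^{2p}x^0$, $\mathbf y^0_p=\theta^{2p+1}y^0$. This instance lies in $\cP(\delta,\delta)$.

We claim that its iterates under \eqref{eq:method} satisfy
\[
\mathbf x^k_p=\theta^{2p}x^k,\qquad
\bar{\mathbf x}^k_p=\theta^{2p}\bar x^k,\qquad
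\mathbf y^k_p=\theta^{2p+1}y^k\qquad(p\ge k).
\]
This holds for $k=0$. If it holds for $k$, then \eqref{eq:profile} gives $(K\bar{\mathbf x}^k)_p=\theta^{2p+1}B\bar x^k$ for $p\ge k$. By Lemma~\ref{lem:basic}, for these $p$ we get $\mathbf y^{k+1}_p=\theta^{2p+1}y^{k+1}$ and $\bar{\mathbf y}^{k+1}_p=\theta^{2p+1}\bar y^{k+1}$. Therefore $-(K^*\bar{\mathbf y}^{k+1})_p=\theta^{2p}B\bar y^{k+1}$ for $p\ge k+1$, and the claim follows for $k+1$.

By $\delta$-stability, $(\mathbf x^n,\mathbf y^n)$ is bounded. Reading off the component $p=n$ proves the lemma.
\end{proof}

\section{Linear Convergence of Iteration Points}\label{sec:iterates}

\subsection{Instances That Follow an Itinerary}

Put
\[
\kappa=\min\{1,(\mu\nu)^{-1/2}\},\qquad c_{\mu,\nu}=\log(5/\kappa).
\]
Our first instance is a chain of three-dimensional cells. In the active cell, one coordinate runs down like a clock, while another stays exactly constant and holds the later cells at rest. Extrapolation has no effect on a constant coordinate.

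\begin{proposition}\label{prop:slow}
For every schedule and all $\mu,\nu>0$, the following statements hold.
\begin{enumerate}
\item There is $C>0$, depending only on $\mu$ and $\nu$, such that for each $n\ge1$ some finite-dimensional instance of $\cP(\mu,\nu)$ with centered $g,h$ satisfies
\[
\norm{z^0}\le1,\qquad\norm{z^n}\ge Ce^{-D_n(\mu,\nu,c_{\mu,\nu})}.
\]
\item $R(\mu,\nu)\le\liminf_{n\to\infty}D_n(\mu,\nu,c_{\mu,\nu})/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): We work in the variables $\sqrt\mu\,x$ and $\sqrt\nu\,y$. In these variables both moduli equal $1$, half-step $j$ has the step size $\lambda_j$ of \eqref{eq:lambda}, and any coupling of norm at most $\kappa$ is allowed. Norms change by factors depending only on $\mu$ and $\nu$.

\emph{Construction.} Take an optimal itinerary. Let $I_1,\dots,I_N$ be its maximal runs of equal labels, in order, and let $P_i$ be the product of $1+\lambda_j$ over the charged $j\in I_i$. Set $E_N=1$ and $A_{N+1}=0$. For $i=N,\dots,1$, define
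\[
W_i=E_i+\kappa A_{i+1},\qquad
A_i=P_i(E_i+W_i)-W_i,\qquad
E_{i-1}=\frac{2A_i+W_i}{\kappa}.
\]
Then $E_i\le A_i\le E_{i-1}/2$ and $E_i\le W_i\le3E_i/2$. Consequently,
\begin{equation}\label{eq:E}
3E_i\le E_{i-1}\le\frac5\kappa P_iE_i.
\end{equation}

Cell $i$ is a copy of $\R^3$ with coordinates $(b_i,a_i,e_i)$. It belongs to $\cH_1$ if $I_i$ is labelled primal, and to $\cH_2$ otherwise. It carries the centered function
\[
\phi_i(b,a,e)=\tfrac12(b^2+a^2+e^2)+\iota_{\{b\le a\}}+W_i\max\{a-e,0\}.
\]
Let $g$ and $h$ be the sums of the $\phi_i$ over the primal and the dual cells, respectively. Define
\[
\innp{Kx,y}=\kappa\sum_{i<N}\epsilon_ie_ib_{i+1},
\]
where $\epsilon_i=1$ for primal cells and $\epsilon_i=-1$ for dual cells. Then $\norm K\le\kappa$. For either sign, the force on $b_{i+1}$ is $\kappa\bar e_i$ and the force on $e_i$ is $-\kappa\bar b_{i+1}$. There are no other forces.

Start cell $i$ at $(A_i,A_i,E_i)$. By \eqref{eq:E}, $\norm{z^0}^2\le(\frac12+\frac19)\sum_iE_{i-1}^2\le E_0^2$. Since the itinerary has $N-1$ switches,
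\begin{equation}\label{eq:start}
\norm{z^0}\le E_0\le(5/\kappa)^N\prod_iP_i\le\frac5\kappa\,e^{D_n(\mu,\nu,c_{\mu,\nu})}.
\end{equation}

\emph{Trajectory.} We show by induction on $j$ that, after half-step $j\in I_i$, neither $e_i$ nor any cell $l>i$ has ever moved, and
\begin{equation}\label{eq:clock}
a_i+W_i\ge(A_i+W_i)\prod_{\substack{j'\in I_i\text{ charged}\\ j'\le j}}(1+\lambda_{j'})^{-1}.
\end{equation}
By the choice of $A_i$, inequality \eqref{eq:clock} implies $a_i\ge E_i$.

Let $j\in I_i$, write $\lambda=\lambda_j$, and let $l\ge i$ be a cell updated in this half-step. By the induction hypothesis, or by the initialization if $j=1$, its force has the form $(F,0,-\kappa A_{l+1})$. If $l>i$, then $F=\kappa E_{l-1}=2A_l+W_l$. If $l=i$, we make no assumption on $F$.

First compute the update with $\max\{a-e,0\}$ replaced by its minorant $a-e$. The new value of $e_l$ is
\[
\frac{E_l+\lambda(W_l-\kappa A_{l+1})}{1+\lambda}=E_l.
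\]
The new pair $(b_l,a_l)$ is the projection onto $\{b\le a\}$ of
\[
\Bigl(\frac{b_l+\lambda F}{1+\lambda},\ \frac{a_l-\lambda W_l}{1+\lambda}\Bigr).
\]
For $l>i$, the first entry exceeds the second and their mean is $A_l$, so the projection is $(A_l,A_l)$. The case $l=i$ occurs exactly when $j$ is charged. The projection never decreases the second entry, so the new value of $a_i+W_i$ is at least the old one divided by $1+\lambda$. This gives \eqref{eq:clock}.

In both cases the new point satisfies $a_l\ge e_l$, where the minorant is exact. It is therefore also the update for $\phi_l$, and the induction is complete. In particular,
\begin{equation}\label{eq:last}
a_N\ge e_N=1\qquad\text{at }z^0,\dots,z^n.
\end{equation}
Thus $\norm{z^n}\ge1$. Assertion (i) follows from \eqref{eq:start} by returning to the original variables and scaling.

(ii): Scale the $n$th instance of (i) by $1/n$, and take the direct sum over $n\ge1$. By Lemma~\ref{lem:basic}, this is one instance of $\cP(\mu,\nu)$, with $z^*=0$. It satisfies $\norm{z^n}\ge(C/n)e^{-D_n(\mu,\nu,c_{\mu,\nu})}$ for every $n\ge1$.
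\end{proof}

\subsection{The Restriction Imposed by Stability}

For $\eta\in(0,1/5]$, put
\[
\Gamma(\eta)=\eta^{-2/\eta},\qquad\chi(\eta)=\frac{1+5\eta}{(1-\eta)(1-2\eta)}.
\]
Note that $\Gamma(\eta)\ge4$, and that $\chi(\eta)\to1$ as $\eta\to0$.

We now make the recursion \eqref{eq:aux} grow almost as fast as the comparison sequences. The difficulty is that a small decrease of a coordinate, multiplied by a large extrapolation parameter, can produce a large negative force. We store the growth in triangular cells that act as ratchets: once the earlier cells are full, such a force cannot reduce what a cell has stored.

\begin{proposition}\label{prop:growth}
Let the schedule be $\delta$-stable. Suppose that $S>0$ and
\begin{equation}\label{eq:range}
\delta e^S\Gamma(\eta)\le t\le\eta\le1/5.
\end{equation}
Then the following statements hold.
\begin{enumerate}
\item The sequences \eqref{eq:uv} satisfy $\limsup_{n\to\infty}\frac1n\log(u_{2n}v_{2n})\le4t\chi(\eta)$.
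\item For all $m,c>0$,
\[
\limsup_{n\to\infty}\frac1n\int_{-S}^SD_n(me^{-s},me^s,c)\,ds\le4\chi(\eta)(m+ct).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Write $\Gamma=\Gamma(\eta)$. We may assume that $u_jv_j\to\infty$.

\emph{Stages.} Let $j_0=0$. Given $j_{i-1}$, let $j_i$ be the first index $j$ with $u_jv_j\ge\Gamma u_{j_{i-1}}v_{j_{i-1}}$. Put $U_i=u_{j_i}$, $V_i=v_{j_i}$ and $U_{-1}=V_{-1}=0$. Define the capacities
\[
C_i=\eta^i(U_i-U_{i-1}),\qquad C_i'=\eta^i(V_i-V_{i-1})\qquad(i\in\N).
\]
For $i\ge1$, monotonicity and the minimality of $j_i$ give $u_{j_i-1}\le\Gamma U_{i-1}$ and $v_{j_i-1}\le\Gamma V_{i-1}$. By \eqref{eq:ratio}, $U_i\le e^S\Gamma V_{i-1}$ and $V_i\le e^S\Gamma U_{i-1}$. Hence \eqref{eq:range} yields
\begin{equation}\label{eq:capacity}
\delta C_i\le t\eta^iV_{i-1},\qquad\delta C_i'\le t\eta^iU_{i-1}\qquad(i\ge1).
\end{equation}

\emph{Construction.} Let $X=\ell^2(\N;\R^2)$, and write $x_i=(a_i,b_i)$ and $y_i=(a_i',b_i')$. With the triangles $T(C)=\{(a,b):0\le b\le a\le C\}$, define
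\begin{gather*}
G(x)=\frac\delta2\norm x^2+\sum_i\iota_{T(C_i)}(x_i),\qquad
H(y)=\frac\delta2\norm y^2+\sum_i\iota_{T(C_i')}(y_i),\\
(Bx)_i=\Bigl(4t\sum_{l<i}\eta^{i-l}a_l,\ \ 2ta_i\Bigr).
\end{gather*}
The operator $B_0$ given by $(B_0x)_i=(0,2ta_i)$ satisfies $\norm{B_0\pm B_0^*}=2t$. Also, $\norm{B-B_0}\le4t\eta/(1-\eta)\le5t\eta$. So Lemma~\ref{lem:transfer} applies with
\[
\gamma=t(1+5\eta)\le2\eta.
\]
Run \eqref{eq:aux} with both cells of index $0$ at $(1,1)$ and all other cells at the origin.

\emph{Filling the cells.} We prove by induction on $i$ that
\begin{equation}\label{eq:full}
a_i=C_i\quad\text{and}\quad a_i'=C_i'\qquad\text{after every half-step }j\ge j_i,
\end{equation}
where $j=0$ refers to the starting point.

For $i=0$ we have $C_0=C_0'=1$. As long as neither cell has moved, the force on each is $(0,2t)$. The vector
\[
(0,2t)-\delta(1,1)=(2t-\delta)(-1,1)+2(t-\delta)(1,0)
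\]
is normal to $T(1)$ at $(1,1)$, because $t\ge\delta$. So these two cells never move.

Let $i\ge1$, and consider a primal half-step $j>j_{i-1}$ with step size $\tau$. For $l<i$, the current value of $a_l'$ is $C_l'$ and its previous value is at most $C_l'$. The extrapolation parameters are nonnegative, so $\bar a_l'\ge C_l'$. The force $(F_1,F_2)$ on primal cell $i$ therefore satisfies
\[
F_1\ge4t\sum_{l<i}\eta^{i-l}C_l'=4t\eta^iV_{i-1},\qquad F_2=2t\bar a_i'.
\]
Mark updated values by $+$, and put $\psi_i=(a_i+b_i)/2$ and $\psi_i'=(a_i'+b_i')/2$. If $a_i^+<C_i$, the optimality condition for the update reads
\[
(a_i^+,b_i^+)=(a_i,b_i)+\tau(F_1-\delta a_i^+,\,F_2-\delta b_i^+)+\xi_1(0,1)+\xi_2(1,-1)
\]
with $\xi_1,\xi_2\ge0$. Using \eqref{eq:capacity}, we conclude that either $a_i^+=C_i$ or
\begin{equation}\label{eq:ratchet}
a_i^+\ge a_i+3t\tau\eta^iV_{i-1}
\qquad\text{and}\qquad
\psi_i^+\ge\psi_i+t\tau(\eta^iV_{i-1}+\bar a_i').
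\end{equation}
The symmetric statement holds for dual half-steps. In particular, neither $a_i$ nor $a_i'$ decreases in any half-step $j>j_{i-1}$.

We next show, by induction on $j\in\{j_{i-1},\dots,j_i\}$, that after half-step $j$ both of the following hold:
\begin{equation}\label{eq:track}
\begin{aligned}
&a_i=C_i\quad\text{or}\quad\psi_i\ge\eta^i(u_j-U_{i-1});\\
&a_i'=C_i'\quad\text{or}\quad\psi_i'\ge\eta^i(v_j-V_{i-1}).
\end{aligned}
\end{equation}
In every case, \eqref{eq:track} implies $a_i\ge\eta^i(u_j-U_{i-1})$ and $a_i'\ge\eta^i(v_j-V_{i-1})$.

The case $j=j_{i-1}$ is trivial. By symmetry, let $j>j_{i-1}$ be primal, so that the second line of \eqref{eq:track} is unaffected. We may assume that $a_i^+<C_i$. If $j=j_{i-1}+1$, the first inequality in \eqref{eq:ratchet} gives
\[
\psi_i^+\ge a_i^+/2\ge t\tau\eta^iV_{i-1}\ge\eta^i(u_j-U_{i-1}).
\]
If $j\ge j_{i-1}+2$, then $a_i'$ did not decrease in half-step $j-1$. Hence $\bar a_i'\ge a_i'\ge\eta^i(v_{j-1}-V_{i-1})$. Moreover, $a_i\le a_i^+<C_i$. So \eqref{eq:track} for $j-1$ and the second inequality in \eqref{eq:ratchet} give
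\[
\psi_i^+\ge\eta^i(u_{j-1}-U_{i-1})+t\tau\eta^iv_{j-1}\ge\eta^i(u_j-U_{i-1}).
\]
This proves \eqref{eq:track}. Taking $j=j_i$ gives $a_i=C_i$ and $a_i'=C_i'$. These coordinates cannot decrease afterwards, which proves \eqref{eq:full}.

\emph{Conclusion.} Given $n$, let $N$ be the largest index with $j_N\le2n$. Since $\Gamma\ge4$, we have $U_N\ge2U_{N-1}$ or $V_N\ge2V_{N-1}$. Also, $\Gamma^N\le U_NV_N$, and hence $\eta^N=\Gamma^{-N\eta/2}\ge(U_NV_N)^{-\eta/2}$. By \eqref{eq:full} and \eqref{eq:ratio},
\[
\norm{(x^n,y^n)}\ge\max\{C_N,C_N'\}\ge\tfrac12\eta^N\min\{U_N,V_N\}
\ge\tfrac12e^{-S/2}(U_NV_N)^{(1-\eta)/2}.
\]
As $u_{2n}v_{2n}<\Gamma U_NV_N$, Lemma~\ref{lem:transfer} yields
\[
\limsup_{n\to\infty}\frac1n\log(u_{2n}v_{2n})\le\frac{4\gamma}{(1-\gamma)(1-\eta)}\le4t\chi(\eta).
\]

(ii): Combine (i) with Lemma~\ref{lem:coarea}.
\end{proof}

\subsection{The Attainable Exponents}

The next result supplies the schedules that nearly match our bounds.

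\begin{proposition}\label{prop:sharing}
Let $\pi$ be a probability measure on $\R$. There is a schedule with $\tau_k\sigma_k=1$, $\log\tau_k=o(k)$, $\alpha_k\in\{0,1\}$ and $\beta_k=0$ such that, for all $\mu,\nu>0$ and every instance of $\cP(\mu,\nu)$,
\[
\norm{z^n-z^*}\le\exp\Bigl(-\frac{nM_\pi(\mu,\nu)}{1+\sqrt{\mu\nu}}+o(n)\Bigr)\norm{z^0-z^*}.
\]
For fixed $\mu$ and $\nu$, the term $o(n)$ does not depend on the instance.
\end{proposition}

\begin{proof}
Choose $s_1,s_2,\dots$ whose empirical measures converge weakly to $\pi$. Almost every independent sample from $\pi$ will do. Clip $s_i$ to $[-\sqrt i,\sqrt i]$. By tightness, this changes a set of indices of density zero, so the weak limit is unchanged.

Divide the iterations into consecutive blocks, the $i$th of length $i$. In block $i$ use $\tau_k=e^{s_i}$, $\sigma_k=e^{-s_i}$, $\beta_k=0$ and $\alpha_k=1$, except that $\alpha_k=0$ in the last iteration of the block. Each block then starts with $\bar x=x$. By strong monotonicity of $\partial g$ and $\partial h$, Lemma~\ref{lem:contraction} applies within each block to the errors $x^k-x^*$ and $y^k-y^*$, with $p^{-1}=p^0$.

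Let $a(s)=\min\{\mu e^s,\nu e^{-s}\}\le\sqrt{\mu\nu}$ and $r(s)=\frac12\log(1+2a(s))$. The function $r$ is bounded and continuous. If $z^n$ is computed in block $I+1$, then $n=I^2/2+O(I)$ and
\[
\norm{z^n-z^*}\le\exp\Bigl(-\sum_{i\le I}i\,r(s_i)+O(I^{3/2})\Bigr)\norm{z^0-z^*}.
\]
By partial summation, $\sum_{i\le I}i\,r(s_i)=n\int r\,d\pi+o(n)$. It remains to note that $r\ge a/(1+a)\ge a/(1+\sqrt{\mu\nu})$.
\end{proof}

\begin{theorem}\label{thm:main}
The following statements hold for the method \eqref{eq:method}.
\begin{enumerate}
\item For every stable schedule there is a probability measure $\pi$ on $\R$ such that, for all $\mu,\nu>0$,
\begin{equation}\label{eq:main}
R(\mu,\nu)\le\liminf_{n\to\infty}\frac{D_n(\mu,\nu,c_{\mu,\nu})}n\le2M_\pi(\mu,\nu).
\end{equation}
\item For every probability measure $\pi$ on $\R$ there is a stable schedule such that, for all $\mu,\nu>0$,
\[
R(\mu,\nu)\ge\frac{M_\pi(\mu,\nu)}{1+\sqrt{\mu\nu}}.
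\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The first inequality is Proposition~\ref{prop:slow}(ii). By \eqref{eq:Dbound} and Fact~\ref{fact:selection}, a subsequence of $D_n/n$ converges pointwise on $\R_{++}^3$ to a function $d$. This limit is concave, nondecreasing and positively homogeneous. So is
\[
\Phi(\mu,\nu):=\lim_{c\to\infty}d(\mu,\nu,c)\in[0,\infty],
\]
and $\Phi$ dominates the middle term of \eqref{eq:main}.

Fix $S,c>0$ and $0<t\le\eta\le1/5$. As the schedule is stable, we may choose $\delta$ satisfying \eqref{eq:range}. Proposition~\ref{prop:growth}(ii) and Fatou's lemma give
\[
\int_{-S}^Sd(e^{-s},e^s,c)\,ds\le4\chi(\eta)(1+ct).
\]
Let first $t,\eta\to0$ and then $S,c\to\infty$. By monotone convergence,
\begin{equation}\label{eq:budget}
\int_\R\Phi(e^{-s},e^s)\,ds\le4.
\end{equation}
In particular, $\Phi$ is finite somewhere, and hence everywhere by monotonicity and homogeneity.

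The function $\varphi(r)=\Phi(1,r)$ is nonnegative, nondecreasing and concave, and $\Phi(e^{-s},e^s)=e^{-s}\varphi(e^{2s})$. Thus \eqref{eq:budget} forces $\varphi(0+)=0$ and $\varphi'_+(r)\to0$ as $r\to\infty$, where $\varphi'_+$ is the right derivative. Let $\varrho$ be the measure on $\R_{++}$ with $\varrho((r,\infty))=\varphi'_+(r)$. Then $\varphi(r)=\int\min\{r,q\}\,d\varrho(q)$, and
\[
\Phi(\mu,\nu)=\mu\varphi(\nu/\mu)=\int\min\{\mu\sqrt q,\nu/\sqrt q\}\,\sqrt q\,d\varrho(q).
\]
Substituting $q=e^{2s}$ shows that $\Phi=M_{\pi_0}$ for a measure $\pi_0$ on $\R$. By \eqref{eq:kernel} and \eqref{eq:budget}, $\pi_0(\R)\le2$. Any probability measure $\pi\ge\pi_0/2$ satisfies \eqref{eq:main}.

(ii): Apply Proposition~\ref{prop:sharing}. The schedule is stable because $M_\pi>0$ on $\R_{++}^2$.
\end{proof}

The theorem tells us how the exponent must deteriorate as the moduli become unbalanced.

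\begin{corollary}\label{cor:test}
Let $w:\R_+\to\R_{++}$ be nonincreasing. The following are equivalent.
\begin{enumerate}
\item There are a schedule and a constant $C>0$ such that
\[
R(\mu,\nu)\ge C\sqrt{\mu\nu}\;w\bigl(|\log(\mu/\nu)|\bigr)\qquad\text{for all }\mu,\nu\in(0,1].
\]
\item $\int_0^\infty w(s)\,ds<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i)$\Rightarrow$(ii): Since $R(\delta,\delta)>0$ for all $\delta\le1$, the schedule is stable. Theorem~\ref{thm:main}(i) and the homogeneity of $M_\pi$ give $Cw(2|s|)\le2M_\pi(e^{-s},e^s)$ for every $s$. Now integrate and use \eqref{eq:kernel}.

(ii)$\Rightarrow$(i): Let $\pi$ have density proportional to $w(2|s'|)$. For $s\ge0$ and $s'\in[s-1,s]$, we have $w(2|s'|)\ge w(2s)w(2)/w(0)$. By \eqref{eq:kernel} and symmetry, $M_\pi(me^{-s},me^s)$ is at least a positive constant times $m\,w(2|s|)$. Apply Theorem~\ref{thm:main}(ii).
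\end{proof}

Thus neither $w\equiv1$ nor $w(s)=1/(1+s)$ is attainable, whereas $w(s)=(1+s)^{-1-\varepsilon}$ is attainable for each $\varepsilon>0$. In the next result, the schedule may be tailored to a known range of moduli, and it may diverge outside that range.

\begin{corollary}\label{cor:range}
For $\delta\in(0,1)$, let
\[
\mathcal E(\delta)=\sup_{\text{\rm schedules}}\ \inf_{\mu,\nu\in[\delta,1]}\frac{R(\mu,\nu)}{\sqrt{\mu\nu}}.
\]
Then, as $\delta\to0$,
\[
\frac{2-o(1)}{\log(1/\delta)}\le\mathcal E(\delta)\le\frac{4+o(1)}{\log(1/\delta)}.
\]
\end{corollary}

\begin{proof}
Fix $\eta\in(0,1/5]$.

For the upper bound, take a schedule with $R\ge\varepsilon\sqrt{\mu\nu}$ on $[\delta,1]^2$, where $\varepsilon>0$. It is $\delta$-stable. Put
\[
m=\sqrt\delta,\qquad t=\eta m,\qquad S=\log\frac{\eta}{m\Gamma(\eta)}.
\]
For small $\delta$ we have $S>0$, and \eqref{eq:range} holds. If $|s|\le S$, the pair $(\mu,\nu)=(me^{-s},me^s)$ lies in $[\delta,1]^2$ and has $c_{\mu,\nu}=\log5$. Propositions~\ref{prop:slow}(ii) and \ref{prop:growth}(ii), together with Fatou's lemma, give
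\[
2S\varepsilon m\le4\chi(\eta)\,m\,(1+\eta\log5).
\]
Here $2S=\log(1/\delta)-2\log(\Gamma(\eta)/\eta)$. Let $\delta\to0$ and then $\eta\to0$.

For the lower bound, put $T=\frac12\log(1/\delta)$. Let $\pi$ have mass $\eta$ at the origin and mass $1-\eta$ spread uniformly over $[-T-1/\eta,\,T+1/\eta]$. Every pair in $[\delta,1]^2$ has the form $(me^{-s},me^s)$ with $|s|\le T$ and $m\le e^{-|s|}$. Use Theorem~\ref{thm:main}(ii) and \eqref{eq:kernel}. If $m>\eta$, the mass at the origin gives $R/m\ge\eta^2/2$. If $m\le\eta$, the uniform part gives
\[
\frac Rm\ge\frac{(1-\eta)(1-e^{-1/\eta})}{(1+\eta)(T+1/\eta)}.
\]
Again let $\delta\to0$ and then $\eta\to0$.
\end{proof}

This loss disappears if the step sizes may depend on the iterates. Each iteration provides the subgradients
\begin{equation}\label{eq:subgradients}
\begin{aligned}
\mathsf g^{k+1}&=(x^k-x^{k+1})/\tau_k-K^*\bar y^{k+1}\in\partial g(x^{k+1}),\\
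\mathsf h^{k+1}&=(y^k-y^{k+1})/\sigma_k+K\bar x^k\in\partial h(y^{k+1}).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:adaptive}
Start with estimates $\hat\mu=\hat\nu=1$, and run \eqref{eq:method} with $\tau_k=1/\sigma_k=\sqrt{\hat\nu/\hat\mu}$, $\alpha_k=1$ and $\beta_k=0$. After each iteration $k\ge1$, halve $\hat\mu$ if
\[
\innp{\mathsf g^{k+1}-\mathsf g^k,x^{k+1}-x^k}<\hat\mu\norm{x^{k+1}-x^k}^2,
\]
and halve $\hat\nu$ if the analogous inequality holds for $\mathsf h$, $y$ and $\hat\nu$. Then, on every instance of $\cP(\mu,\nu)$ with $\mu,\nu\in(0,1]$,
\[
\norm{z^n-z^*}=O\bigl((1+\sqrt{\mu\nu})^{-n/2}\bigr),
\]
with a constant that may depend on the instance.
\end{proposition}

\begin{proof}
An estimate can be halved only while it exceeds the true modulus. So $\hat\mu\ge\mu/2$ and $\hat\nu\ge\nu/2$, and both estimates are eventually constant. From then on, $p^k=x^{k+1}-x^k$ and $q^k=y^{k+1}-y^k$ satisfy the hypotheses of Lemma~\ref{lem:contraction} with moduli $\hat\mu,\hat\nu$ and $\omega=1+2\sqrt{\hat\mu\hat\nu}\ge1+\sqrt{\mu\nu}$. Hence $z^n$ converges at the stated rate. By \eqref{eq:subgradients} and the closedness of the subdifferential graphs, its limit is a zero of \eqref{eq:operator}.
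\end{proof}

\section{Linear Convergence of Function Values}\label{sec:values}

An \emph{averaging rule} prescribes, for each $n\ge1$, the weights of a convex combination $\hat z_n$ of $z^1,\dots,z^n$. The last iterate and the geometric averages of \cite[Section~4]{Oy} are examples. Given a schedule and an averaging rule, let $\Delta_n(\mu,\nu)$ be the supremum of $|f(\hat z_n)-f(z^*)|$ over the instances of $\cP(\mu,\nu)$ with $\norm{z^0-z^*}\le1$. Define
\[
R_f(\mu,\nu)=\liminf_{n\to\infty}-\frac1n\log\Delta_n(\mu,\nu).
\]
Since $f(z)-f(z^*)$ can vanish far from $z^*$, a lower bound on distances does not suffice here. We use two instances that have the same trajectory and different saddle values.

\begin{lemma}\label{lem:twins}
For all $\mu,\nu>0$ there is $C>0$ such that, for every schedule, every averaging rule and every $n\ge1$,
\[
\Delta_n(\mu,\nu)\ge Ce^{-2D_n(\mu,\nu,c_{\mu,\nu})}.
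\]
\end{lemma}

\begin{proof}
Take the instance $f$ built in the proof of Proposition~\ref{prop:slow}(i), in the normalized variables and before scaling. Its saddle value is $0$, and $W_N=1$. Obtain $\tilde f$ by replacing $\max\{a-e,0\}$ by $a-e$ in $\phi_N$. The computation in that proof shows that both instances generate the same points $z^0,\dots,z^n$. By \eqref{eq:last}, $f$ and $\tilde f$ take the same finite value at $\hat z_n$.

Let $\tilde z^*$ be the saddle-point of $\tilde f$. Suppose that cell $N$ is primal, and let $x$ be the unit vector of the coordinate $e_N$. This coordinate does not occur in the coupling, so
\[
\tilde f(\tilde z^*)\le\sup_y\tilde f(x,y)=\tfrac12-1=-\tfrac12.
\]
If cell $N$ is dual, the symmetric argument gives $\tilde f(\tilde z^*)\ge\frac12$. Either way, the error of the function value at $\hat z_n$ is at least $1/4$ for one of the two instances.

For $\tilde f$, the operator \eqref{eq:operator} is $1$-strongly monotone, and its value at the origin contains a vector of norm $\sqrt2$. Hence $\norm{\tilde z^*}\le\sqrt2\le E_0$. Both instances therefore start within distance $2E_0$ of their saddle-points. The lemma follows from \eqref{eq:start} by returning to the original variables and scaling.
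\end{proof}

\begin{theorem}\label{thm:values}
The following statements hold for the method \eqref{eq:method}.
\begin{enumerate}
\item Let the schedule be stable, and let $\pi$ be as in Theorem~\ref{thm:main}(i). For every averaging rule and all $\mu,\nu>0$,
\[
R_f(\mu,\nu)\le4M_\pi(\mu,\nu).
\]
\item Let $\pi$ be a probability measure on $\R$. For the schedule of Proposition~\ref{prop:sharing}, the rule $\hat z_n=z^n$, and all $\mu,\nu>0$,
\[
R_f(\mu,\nu)\ge\frac{2M_\pi(\mu,\nu)}{1+\sqrt{\mu\nu}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Combine Lemma~\ref{lem:twins} with the second inequality in \eqref{eq:main}.

(ii): For $n\ge2$, write $f(z^n)-f(z^*)=G_n-H_n+\innp{K(x^n-x^*),y^n-y^*}$, where
\begin{align*}
G_n&=g(x^n)-g(x^*)+\innp{K^*y^*,x^n-x^*},\\
H_n&=h(y^n)-h(y^*)-\innp{Kx^*,y^n-y^*}.
\end{align*}
The subgradient inequalities give
\[
0\le G_n\le\innp{\mathsf g^n+K^*y^*,x^n-x^*},\qquad
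0\le H_n\le\innp{\mathsf h^n-Kx^*,y^n-y^*}.
\]
Put $r_n=\max_{n-2\le k\le n}\norm{z^k-z^*}$. Since $\alpha_k\le1$ and $\beta_k=0$, \eqref{eq:subgradients} implies
\[
|f(z^n)-f(z^*)|\le\Bigl(5+\frac2{\tau_{n-1}}+\frac2{\sigma_{n-1}}\Bigr)r_n^2=e^{o(n)}r_n^2.
\]
The uniform estimate of Proposition~\ref{prop:sharing} completes the proof.
\end{proof}

\end{document}
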